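# Optimal Margins for Fractional Winners under Anonymous Voting Rules with Smoothed Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ agents draw rankings of $m$ alternatives independently, one can predict the winner by applying the voting rule to the expected profile. Mohsin et al. (2021) state that, for every anonymous rule, a margin of victory $d$ makes this prediction fail with probability at most $2m!\exp(-d^2/(d+2n))$. We show that this statement is false, and that a stronger inequality holds, above a threshold margin, for most profiles near any given one.

Mix every agent's distribution, with weight $\varepsilon$, with one common uniformly random distribution over rankings. For every anonymous rule and all but a $\delta$ fraction of these perturbations, the failure probability is at most $\exp(-2(d-\Delta)^2/n)$ for $d\ge\Delta$, where

$$\Delta=O\Big(\min\big\{\sqrt{n\,m!},\ m!/\varepsilon+\sqrt{n\ln(2/\delta)}\big\}\Big).$$

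Over the class of anonymous rules, this threshold is optimal up to a constant factor whenever $\varepsilon\le1/2$ and $m!$, $n/m!$ and $1/\delta$ exceed an absolute constant. For scale-invariant rules based on the weighted majority graph, a sparser perturbation gives a threshold polynomial in $m$.

## 1 Introduction

Suppose a city must choose one of four designs for a park. From an online consultation it has learned, for each resident, a distribution over rankings of the designs. It adds up these distributions, applies its voting rule, and finds that one design wins comfortably. Would that design also win if the residents actually voted?

Mohsin et al. [9] address this problem in their main result, Theorem 5.9. Let $F$ be the expected profile and $H$ the realized one. The theorem states that every anonymous rule $r$ with margin of victory at least $d$ at $F$ satisfies

$$\Pr[r(H)=r(F)]\ \ge\ 1-2m!\exp\Big(-\frac{d^2}{d+2n}\Big).\tag{1}$$

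Their Theorem 5.10 adds that a margin of order $m\log m+\sqrt n$ gives probability $1/2$.

Both statements fail for general anonymous rules. The distance from $H$ to $F$ can be of order $\sqrt{n\,m!}$, and a rule can detect this. The classical guarantee therefore asks for a margin of that order. However, the counterexample tailors the rule to one profile, which leads to our question.

*Under an arbitrary anonymous rule, what margin suffices for most profiles near a given one?*

**Our Contributions.** We first refute (1) (Proposition 4.1). We then study arbitrary, non-identical preferences that receive a common random perturbation of weight $\varepsilon$.

Our main result (Theorem 5.1) shows that a margin of order $m!/\varepsilon+\sqrt{n\ln(2/\delta)}$ suffices for all but a $\delta$ fraction of the perturbations. Beyond this margin, the failure probability has no prefactor and has the optimal constant $2$ in the exponent, where (1) has at most $1/2$. Once $n\ge(m!/\varepsilon)^2$, the order of the required margin does not depend on $m$. For constant $\delta$, it is then smaller than the classical margin by a factor of order $\sqrt{m!}$.

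Theorem 5.4 gives a matching lower bound on the margin, for $\varepsilon\le 1/2$ and sufficiently large $m!$, $n/m!$ and $1/\delta$. Theorem 5.5 treats scale-invariant rules based on the weighted majority graph. It replaces $m!$ by $m^4\sqrt{\ln m}$, using a perturbation on only $m(m-1)$ rankings, with the constant $1/2$ in the exponent.

## 2 Related Work and Discussions

The margin of victory is studied by Xia [16]. The best earlier guarantees we know for all anonymous rules come from bounding $\|H-F\|_1$. For identically distributed votes, this gives failure probability $2^{m!}e^{-2d^2/n}$ [15]. Combining the mean of the distance with McDiarmid's inequality gives the threshold $\frac12\sqrt{n\,m!}$ (see [1]). That branch of Theorem 5.1 is classical. The other branch is new, and it applies even when the distance from $H$ to $F$ far exceeds the margin.

Bhattacharyya and Dey [3] predict winners from sampled votes. At relative margin $\gamma$, they use $O(m!^2\log(m!)/\gamma^2)$ samples for any homogeneous rule. For particular rules, including scoring rules, maximin, Copeland and STV, they prove bounds polynomial or polylogarithmic in $m$ without any perturbation. We do not claim to improve those rule-specific bounds. Our subject, like that of (1), is a guarantee for a whole class of rules.

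Mossel, Procaccia and Rácz [10] use the fact that the distance from a random profile to a fixed set concentrates around its mean. Our task is to locate that mean. In statistical terms, we bound the bias of a plug-in estimator, whose worst case is studied for specific functionals by Jiao et al. [6].

Smoothed analysis is due to Spielman and Teng [13]. In Xia's version for social choice [17], an adversary picks the agents' distributions and only the votes are random. Here the distributions are perturbed as well.

Several ideas in our proofs are borrowed. Reversibility is known to control the increments of Lipschitz functions, as in work on Markov type [11]. We also use the guided Metropolis step of Gustafson [5], the Bayesian bootstrap of Rubin [12], and classical symmetrization by an independent sample.

## 3 Preliminaries

**Fractional Profiles.** Let $\mathcal A$ be a set of $m\ge2$ alternatives and let $M=m!$. Vectors in $\mathbb R^M$ are indexed by rankings, and $e_\sigma$ is the basis vector of ranking $\sigma$. The norm $\|\cdot\|$ and all Lipschitz constants refer to $\ell_1$. Let $\mathcal S_n=\{x\ge0:\sum_\sigma x_\sigma=n\}$.

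Agent $i$ has a distribution $\pi_i\in\mathcal S_1$, and the agents draw rankings independently. The *randomized profile* $H$ is the histogram of these rankings. The *fractional profile* is $F=\sum_i\pi_i$.

**Voting Rules.** An anonymous rule is any map $r:\mathcal S_n\to\mathcal A$. We assume that it is not constant, since otherwise there is nothing to prove.

**Definition 3.1 (Margin of Victory).** For $a\in\mathcal A$ and $x\in\mathcal S_n$, let

$$g_a(x)=\inf\{\tfrac12\|x-y\|:\ y\in\mathcal S_n,\ r(y)\ne a\}.$$

The margin of victory is $\mathrm{MoV}(x,r)=g_{r(x)}(x)$.

Fix an order on $\mathcal A$. For $a<b$, let $(Tx)_{ab}$ be the weight in $x$ of rankings that prefer $a$ to $b$, minus the weight of the others. The vector $Tx$ encodes the weighted majority graph (WMG). A *scale-invariant WMG-based rule* has the form $r(x)=f(Tx)$, where $f:\mathbb R^{\binom m2}\to\mathcal A$ satisfies $f(\lambda y)=f(y)$ for all $\lambda>0$. Borda, Copeland, maximin and Kemeny with fixed tie-breaking are examples.

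**Notation.** We write $z_+=\max\{z,0\}$ and $|Y|_p=(\mathbb E|Y|^p)^{1/p}$, always with $p\ge2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 4 The Framework

The proof of (1) in [9] bounds each coordinate of $H-F$ by $d$, but the margin is defined through the sum of these deviations. The gap cannot be closed.

**Proposition 4.1.** *For every $m\ge3$ and $n=m!/2$, there are an anonymous rule and Plackett–Luce agents with $\mathrm{MoV}(F,r)\ge n/2$ and $\Pr[r(H)=r(F)]=0$. Hence Theorems 5.9 and 5.10 of [9] are false as stated.*

The example is in Appendix A. We ask how common such profiles can be.

**Definition 4.1 (Smoothed Preferences).** Fix a rule, arbitrary base distributions $\beta_1,\dots,\beta_n\in\mathcal S_1$, and $\varepsilon\in(0,1]$. Draw one point $\xi$ uniformly from the simplex $\mathcal S_1$. The *$\varepsilon$-smoothed preferences* are

$$\pi_i=(1-\varepsilon)\beta_i+\varepsilon\xi .$$

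Given $\xi$, the agents vote independently.

The base distributions may come from any random utility model. The vector $\xi$ represents an influence shared by the group, and it moves each distribution by at most $\varepsilon$ in total variation. Conditional on $\xi$, we are exactly in the setting of [9]. For $\varepsilon=1$, the profile $F$ is uniform on $\mathcal S_n$ and $H$ follows the impartial anonymous culture [2].

## 5 Aggregating Smoothed Preferences

All proofs for this section are in Appendix B.

### 5.1 Anonymous Rules

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Take any $m\ge2$, $n\ge1$, anonymous rule $r$, $\varepsilon$-smoothed preferences, and $\delta\in(0,1)$. Let*

$$\Delta=\min\Big\{\tfrac12\sqrt{n\,m!},\ \ C\Big(\frac{m!}{\varepsilon}+\sqrt{n\ln(2/\delta)}\Big)\Big\}.$$

*With probability at least $1-\delta$ over $\xi$,*

$$\Pr[r(H)=r(F)\mid\xi]\ \ge\ 1-\exp\Big(-\frac{2\,(\mathrm{MoV}(F,r)-\Delta)_+^2}{n}\Big).$$

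For these $\xi$, a margin $d\ge2\Delta$ gives failure probability at most $e^{-d^2/(2n)}$. This is smaller than the failure probability claimed in (1) by a factor of at least $2m!$. Averaging over $\xi$ gives the following form.

**Corollary 5.2.** *There are absolute constants $c,C'>0$ such that, for every anonymous rule, $\varepsilon$-smoothed preferences, and $d\ge C'm!/\varepsilon$,*

$$\Pr[\,r(H)\ne r(F)\text{ and }\mathrm{MoV}(F,r)\ge d\,]\le3e^{-cd^2/n}.$$

Both results rest on the next inequality. It says that a Lipschitz function chosen before $\xi$ can see little of the distance between $H$ and $F$.

**Theorem 5.3.** *For $\varepsilon$-smoothed preferences, every $1$-Lipschitz $g:\mathbb R^M\to\mathbb R$ and every $p\ge2$,*

$$|g(H)-g(F)|_p\lesssim m!/\varepsilon+\sqrt{pn}.$$

### 5.2 Can the Margin Be Smaller?

**Theorem 5.4.** *There are absolute constants $c,C_0>0$ with the following property. Suppose $m!\ge C_0$, $n\ge C_0\,m!$, $0<\varepsilon\le1/2$ and $0<\delta\le1/C_0$. Then there are an anonymous rule $r$ and base distributions for which, with probability greater than $\delta$ over $\xi$,*

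$$\mathrm{MoV}(F,r)\ge c\min\Big\{\sqrt{n\,m!},\ \frac{m!}{\varepsilon}+\sqrt{n\ln(2/\delta)}\Big\}
\quad\text{and}\quad\Pr[r(H)=r(F)\mid\xi]\le\frac1{10}.$$

The constant $2$ in the exponent of Theorem 5.1 is also optimal. Take majority on two alternatives, identical agents, $\varepsilon=1/n$ and margin $z\sqrt n+O(1)$. By the central limit theorem, the failure probability tends to the standard normal tail at $2z$. This tail is $e^{-(2+o(1))z^2}$ as $z\to\infty$.

### 5.3 WMG-Based Rules

For distinct $a,b\in\mathcal A$, let $\sigma_{ab}$ rank $a$ first, $b$ second, and the rest in the fixed order. *Sparse $\varepsilon$-smoothing* is Definition 4.1 with $\xi$ uniform among the distributions supported on these $m(m-1)$ rankings.

**Theorem 5.5.** *There is an absolute constant $C$ with the following property. Take any scale-invariant WMG-based rule $r$, any base distributions with sparse $\varepsilon$-smoothing, and $\delta\in(0,1)$. Let*

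$$\Delta'=C\Big(\frac{m^4\sqrt{\ln m}}{\varepsilon}+\sqrt{n\ln(2/\delta)}\Big).$$

*With probability at least $1-\delta$ over $\xi$,*

$$\Pr[r(H)=r(F)\mid\xi]\ \ge\ 1-\exp\Big(-\frac{(\mathrm{MoV}(F,r)-\Delta')_+^2}{2n}\Big).$$

For constant $\varepsilon$ and $\delta$, this margin is $\mathrm{poly}(m)+O(\sqrt n)$, the additive shape proposed in Theorem 5.10 of [9].

## 6 Discussion and Future Work

Under an arbitrary anonymous rule, the fractional winner can need a margin of order $\sqrt{n\,m!}$. After smoothing, the number of rankings contributes only an additive term. The gain appears when $n$ is large compared with $m!/\varepsilon^2$, and Theorem 5.4 shows that this limitation is inherent in the model.

We do not know the optimal power of $m$ in Theorem 5.5. It would also be useful to know for which rules it suffices to perturb only the parameters of a random utility model.

## A Numerical Example for Proposition 4.1

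Let $n=M/2$ and let every $\pi_i$ be uniform, which is the Plackett–Luce model with equal parameters. Then $F_\sigma=1/2$ for every $\sigma$. Define $r(x)=a_1$ if $\frac12\|x-F\|<n/2$, and $r(x)=a_2$ otherwise. Thus $r(F)=a_1$ and $\mathrm{MoV}(F,r)\ge n/2$.

Every realization of $H$ vanishes on at least $M-n=n$ rankings. Therefore

$$\tfrac12\|H-F\|=\sum_\sigma(F_\sigma-H_\sigma)_+\ge n/2,$$

and $r(H)=a_2$ always.

For $m=6$, $n=360$ and $d=180$, inequality (1) would give agreement with probability at least $1-1440e^{-36}>0.99$. As $m$ grows, the margin $m!/4$ also exceeds every constant multiple of $m\log m+\sqrt n$. ∎

## B Various Proofs

We use four standard facts.

**(F1)** [8] Suppose $Y$ is a function of independent inputs, and changing input $j$ changes $Y$ by at most $c_j$. Then each tail of $Y-\mathbb EY$ at $u\ge0$ is at most $\exp(-2u^2/\sum_jc_j^2)$. Hence $|Y-\mathbb EY|_p\lesssim(p\sum_jc_j^2)^{1/2}$.

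**(F2)** [14, §§2.5–2.6] If $\mathbb Ee^{\lambda Y}\le e^{\lambda^2v/2}$ for all $\lambda$, then $|Y|_p\lesssim\sqrt{pv}$. If independent $Y_j$ satisfy $|Y_j|_p\lesssim\sqrt{pv_j}$ for all $p$, then $|\sum_j(Y_j-\mathbb EY_j)|_p\lesssim(p\sum_jv_j)^{1/2}$.

**(F3)** If $Y$ is a $1$-Lipschitz function of $k$ independent standard exponentials, then $|Y-\mathbb EY|_p\lesssim\sqrt{pk}+p$. Indeed, symmetrize each Doob martingale increment as in [7]. Its conditional moment generating function is at most $\mathbb E\cosh(\lambda(E-E'))=1/(1-\lambda^2)$ for $|\lambda|<1$, where $E,E'$ are independent standard exponentials. The Chernoff bound gives the claim.

**(F4)** [4, Theorem 1.1] A sum of independent copies of $Z$ can be coupled to a normal variable of the same mean and variance with expected absolute difference at most $\mathbb E|Z-\mathbb EZ|^3/\mathrm{Var}\,Z$.

A *vote noise* is a vector $U=\sum_{i=1}^n(Y_i-\mathbb EY_i)$, where the $Y_i$ are independent random basis vectors. Its coordinates sum to zero, and their variances sum to at most $n$. By Cauchy–Schwarz and (F1),

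$$\mathbb E\|U\|\le\sqrt{nM},\qquad \big|\,\|U\|\,\big|_p\lesssim\sqrt{nM}+\sqrt{pn}.\tag{2}$$

A *sign noise of size $V$* is a vector

$$W=h\sum_{j=1}^Js_j(e_{\sigma_j}-e_{\sigma'_j}),\qquad V=Jh^2,$$

where $h>0$ and the rankings are fixed, and the $s_j$ are independent uniform signs.

The first lemma reduces vote noise to sign noise.

**Lemma B.1.** *Let $X$ be a random vector, and let $\mathcal G$ be a class of $1$-Lipschitz functions closed under translation of the argument. Suppose that*

$$|g(X+W)-g(X)|_p\lesssim\kappa V+\sqrt{pV}$$

*for all $g\in\mathcal G$, all $V$, and every sign noise $W$ of size $V$ independent of $X$. Then every $g\in\mathcal G$ and every vote noise $U$ independent of $X$ satisfy*

$$|g(X+U)-g(X)|_p\lesssim\kappa n+\sqrt{pn}.$$

*Proof.* Take independent copies $Y_{i,1},Y_{i,2},\dots$ of each $Y_i$, and set

$$U_k=\sum_i\Big(2^{-k}\sum_{j\le2^k}Y_{i,j}-\mathbb EY_i\Big).$$

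Then $U_0$ has the law of $U$. Also $\|U_k\|\to0$ in $L^p$, by the law of large numbers and boundedness. For $k\ge1$,

$$U_{k-1}-U_k=2^{-k}\sum_i\sum_{j\le2^{k-1}}\big(Y_{i,j}-Y_{i,j+2^{k-1}}\big).$$

Swap the two copies in each summand independently with probability $1/2$. This preserves the law of the array and the value of $U_k$. Conditional on the array before the swaps, the difference becomes a sign noise of size $V_k=n2^{-k-1}$. Applying the hypothesis to $g(\cdot+U_k)$ gives

$$|g(X+U_{k-1})-g(X+U_k)|_p\lesssim\kappa V_k+\sqrt{pV_k}.$$

Summing over $k$ proves the lemma. ∎

The second lemma is the central step. Its bound does not depend on the dimension.

**Lemma B.2.** *Let $X$ have independent exponential coordinates of mean $\tau$, and let $W$ be an independent sign noise of size $V$. For every $1$-Lipschitz $g$,*

$$|g(X+W)-g(X)|_p\lesssim V/\tau+\sqrt{pV}.$$

*Proof.* Write $W=S-S^*(s)$, where $S=h\sum_js_je_{\sigma_j}$ and $S^*(s)=h\sum_js_je_{\sigma'_j}$. Call $\{j:\sigma_j=\sigma\}$ the *group* of $\sigma$. The groups are disjoint, so the coordinates $S_\sigma$ are independent. They are symmetric and satisfy $\mathbb Ee^{\lambda S_\sigma}\le e^{\lambda^2v_\sigma/2}$, where $v_\sigma=\mathbb ES_\sigma^2$ and $\sum_\sigma v_\sigma=V$.

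*Step 1: adding $S$.* Let $\rho$ be the density of $X_\sigma$. Independently for each $\sigma$, accept with probability $\min\{1,\rho(X_\sigma+S_\sigma)/\rho(X_\sigma)\}$. Put $X'_\sigma=X_\sigma+S_\sigma$ on acceptance and $X'_\sigma=X_\sigma$ on rejection. Let

$$R=\|X+S-X'\|=\sum_\sigma|S_\sigma|\,\mathbf 1[\sigma\text{ rejects}].$$

Given $S_\sigma$, the rejection probability is $1-e^{-|S_\sigma|/\tau}\le|S_\sigma|/\tau$. Hence $\mathbb ER\le V/\tau$. The summands of $R$ are independent and bounded by $|S_\sigma|$, so (F2) gives

$$|R|_p\lesssim V/\tau+\sqrt{pV}.\tag{3}$$

Each pair $(X_\sigma,X'_\sigma)$ is a stationary Metropolis step with a symmetric proposal, so it is exchangeable. The pairs are independent. Take fresh uniform signs $\omega_\sigma$ and swap pair $\sigma$ when $\omega_\sigma=-1$. This preserves the law of $(X,X')$.

Condition on everything except $\omega$. The swapped value of $g(X')-g(X)$ is an odd function of $\omega$, so it has mean zero. Flipping $\omega_\sigma$ changes it by at most $2|S_\sigma|$. Its Doob increments are therefore conditionally symmetric and bounded by $|S_\sigma|$. It follows that

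$$\mathbb Ee^{\lambda(g(X')-g(X))}\le\mathbb E\prod_\sigma\cosh(\lambda S_\sigma)\le e^{\lambda^2V/2}.\tag{4}$$

By (3), (4) and (F2),

$$|g(X+S)-g(X)|_p\lesssim V/\tau+\sqrt{pV}.\tag{5}$$

Grouping the signs by $\sigma'_j$ instead, the same argument proves (5) with $-S^*(s)$ in place of $S$.

*Step 2: restoring independence.* We cannot yet apply (5) at $X'$, because $X'$ depends on $s$. Define new signs $s'$ as follows. In an accepting group, keep the signs. In a rejecting group $\sigma$, flip a uniformly chosen set of $|S_\sigma|/h$ signs among those that agree with the sign of $S_\sigma$. This negates the group's sum. Let $S'_\sigma$ be the new sum, multiplied by $h$.

We claim that $(X',s')$ has the law of $(X,s)$. Consider the move that sends $(x,u)$ to $(x+u,-u)$ on acceptance and keeps $(x,u)$ on rejection. It is a Metropolis move for an involution, and $S_\sigma$ is symmetric. It therefore preserves the law of $(X_\sigma,S_\sigma)$. Negating the second coordinate also preserves this law. The composition of the two operations produces exactly $(X'_\sigma,S'_\sigma)$.

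The construction is invariant under permutations within a group. Thus, given $(X'_\sigma,S'_\sigma)$, the group's new signs are uniform among those with the prescribed sum. Independence across groups now proves the claim.

*Step 3: subtracting $S^*$.* Exactly $R/h$ signs were flipped, so $\|S^*(s)-S^*(s')\|\le2R$. Consequently,

$$|g(X+W)-g(X)|\le3R+|g(X'-S^*(s'))-g(X')|+|g(X')-g(X)|.$$

Bound the first term by (3), the second by Step 2 and (5), and the third by (4). ∎

The third lemma handles votes drawn from the perturbation itself.

**Lemma B.3.** *Let $\xi$ be uniform among the distributions on a set $D$ of $K$ rankings. Let $Q$ be the histogram of $t$ conditionally independent draws from $\xi$. For every $1$-Lipschitz $g$,*

$$|g(Q)-g(t\xi)|_p\lesssim K+\sqrt{pt}.$$

*Proof.* Since $\|Q-t\xi\|\le2t$, we may assume $p\le t$. Draw $2t$ rankings $z_1,\dots,z_{2t}$ from $\xi$. Take independent fair bits $b_j$ and put $P=\sum_jb_je_{z_j}$.

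Using only the bits, choose a set of $t$ indices that contains, or is contained in, $\{j:b_j=1\}$. Realize $Q$ as the histogram on these indices. Then $(\xi,Q)$ has the required law, and

$$\|Q-P\|=\Big|\sum_jb_j-t\Big|.$$

Given $z$, the vector $\xi$ is Dirichlet on $D$, with each parameter equal to one plus the observed count. We may therefore realize it as

$$\xi=\frac{P'+\Gamma}{\|P'+\Gamma\|},\qquad P'=\frac12\sum_jE_je_{z_j},\qquad\Gamma=\frac12\sum_{\sigma\in D}E'_\sigma e_\sigma,$$

where the $E_j,E'_\sigma$ are independent standard exponentials, independent of $z$ and the bits. Then

$$\|t\xi-P'\|\le2\|\Gamma\|+\big|\,\|P'\|-t\,\big|.$$

By (F1), (F3) and $p\le t$, both $\|Q-P\|$ and $\|t\xi-P'\|$ have $L^p$ norm $\lesssim K+\sqrt{pt}$.

It remains to compare $g(P)$ and $g(P')$, conditional on $z$. By (F1) and (F3), each is within $O(\sqrt{pt})$ of its conditional mean in $L^p$. Both $P$ and $P'$ have conditionally independent coordinates. Moreover, $b_j$ and $E_j/2$ both have mean $1/2$ and variance $1/4$. By (F4), the laws of $P_\sigma$ and $P'_\sigma$ can be coupled with expected difference $O(1)$. Taking the product of these couplings shows that the two conditional means differ by $O(K)$. ∎

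### Proof for Theorem 5.3

Put $\mu=\varepsilon n$ and $B=(1-\varepsilon)\sum_i\beta_i$, so that $F=B+\mu\xi$.

*Separating the two kinds of votes.* Make each agent a *follower* independently with probability $\varepsilon$. Followers draw from $\xi$, and every other agent $i$ draws from $\beta_i$. Let $t$ be the number of followers, $Q$ their histogram, and $H_0=H-Q$.

Fix a ranking $\sigma_0$. Let $Y_i=e_{\sigma_0}$ if $i$ is a follower, and otherwise let $Y_i$ be the basis vector of $i$'s vote. The resulting vote noise $U$ is independent of $\xi$, and

$$H_0+t\xi-(F+U)=(t-\mu)(\xi-e_{\sigma_0}).$$

By (F1), $|t-\mu|_p\lesssim\sqrt{pn}$. Apply Lemma B.3 to $g(H_0+\cdot)$, conditional on $(H_0,t)$. With $K=M$, we obtain

$$|g(H)-g(F+U)|_p\lesssim K+\sqrt{pn}.\tag{6}$$

*Passing to exponential coordinates.* Let $X$, independent of $U$, have independent exponential coordinates of mean $\tau=\mu/M$. Realize $\xi=X/\|X\|$, which is independent of $\|X\|$. The event

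$$\mathcal E=\{\mu\le\|X\|\le\mu(1+M^{-1/2})\}$$

is independent of $(\xi,U)$. Its probability depends only on $M$, is always positive, and has a positive limit by the central limit theorem. Hence $\Pr[\mathcal E]\gtrsim1$.

Define

$$\phi(x)=\min\Big\{\mu,\Big(\sum_\sigma x_\sigma-\mu\Big)_+\Big\},\qquad\nu(x)=\frac{x}{\max\{\mu,\|x\|\}},\qquad\Psi(x)=x-\phi(x)\nu(x).$$

Here $\phi$ is $1$-Lipschitz and bounded by $\mu$, while $\nu$ is $(2/\mu)$-Lipschitz and has norm at most $1$. Thus $\tilde g(x)=g(B+\Psi(x))$ is $4$-Lipschitz. Lemmas B.1 and B.2 give

$$|\tilde g(X+U)-\tilde g(X)|_p\lesssim n/\tau+\sqrt{pn}=M/\varepsilon+\sqrt{pn}.$$

On $\mathcal E$ we have $\Psi(X)=\mu\xi$. Since the coordinates of $U$ sum to zero, we also have $\phi(X+U)=\phi(X)\le\mu/\sqrt M$. Therefore

$$\|\Psi(X+U)-(\mu\xi+U)\|\le2\|U\|/\sqrt M\quad\text{on }\mathcal E.$$

By the independence of $\mathcal E$ and by (2),

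$$\Pr[\mathcal E]^{1/p}\,|g(F+U)-g(F)|_p\le|\tilde g(X+U)-\tilde g(X)|_p+\frac2{\sqrt M}\big|\,\|U\|\,\big|_p\lesssim\frac M\varepsilon+\sqrt{pn}.$$

Together with (6), this proves the theorem. ∎

### Proof for Theorem 5.1

Let $b(\xi)=\max_a\big|\mathbb E[g_a(H)\mid\xi]-g_a(F)\big|$. Each $g_a$ is $\frac12$-Lipschitz, so (2) gives $b(\xi)\le\frac12\sqrt{nM}$ for every $\xi$.

For $\theta\in\{\pm1\}^{\mathcal A}$, put $g_\theta=\sum_a\theta_ag_a$. At each point of $\mathcal S_n$, at most one $g_a$ is nonzero. So at most two terms contribute to $g_\theta(x)-g_\theta(y)$, and $g_\theta$ is $1$-Lipschitz. Extend it to $\mathbb R^M$ by $x\mapsto\inf_{y\in\mathcal S_n}(g_\theta(y)+\|x-y\|)$.

For uniform $\theta$ we have $g_a=\mathbb E_\theta[\theta_ag_\theta]$. Hence

$$b(\xi)\le\mathbb E_\theta\,\mathbb E\big[\,|g_\theta(H)-g_\theta(F)|\ \big|\ \xi\big].$$

Theorem 5.3 and Jensen's inequality give $|b|_p\lesssim M/\varepsilon+\sqrt{pn}$. Take $p=2+\ln(1/\delta)$. By Markov's inequality, $b(\xi)\le e\,|b|_p$ with probability at least $1-e^{-p}\ge1-\delta$. For a suitable $C$, these $\xi$ satisfy $b(\xi)\le\Delta$.

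Fix such a $\xi$ and let $w=r(F)$. Then $\mathbb E[g_w(H)\mid\xi]\ge\mathrm{MoV}(F,r)-\Delta$. Changing one vote changes $g_w(H)$ by at most $1$, and $r(H)\ne w$ implies $g_w(H)=0$. The theorem follows from (F1). ∎

### Proof for Corollary 5.2

Take $C'=4C$ and $\delta=2\exp(-d^2/(16C^2n))$. If $\delta<1$, then $\Delta\le d/2$, and Theorem 5.1 bounds the probability by $\delta+e^{-d^2/(2n)}$. If $\delta\ge1$, this bound is trivial. ∎

### Proof for Theorem 5.4

Let $\Delta_1=\sqrt{n\min\{M,\ln(2/\delta)\}}$ and $\Delta_2=\min\{\sqrt{nM},M/\varepsilon\}$. The minimum in the theorem is at most $\Delta_1+\Delta_2$, so it suffices to reach a margin $\gtrsim\max\{\Delta_1,\Delta_2\}$. The implied constants below do not depend on $C_0$, which we take sufficiently large.

Suppose $g$ is $1$-Lipschitz, $d\ge3\sqrt n$, and, with probability greater than $\delta$ over $\xi$,

$$g(F)\le d\quad\text{and}\quad\mathbb E[g(H)\mid\xi]\ge3d.\tag{7}$$

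Let $r(x)=a_1$ if $g(x)<2d$, and $r(x)=a_2$ otherwise. Under (7), we have $r(F)=a_1$ and $\mathrm{MoV}(F,r)\ge d/2$. By (F1), $\Pr[r(H)=a_1\mid\xi]\le e^{-d^2/(2n)}<1/10$. It remains to construct $g$ and $d$.

*Case 1: $\Delta_1\ge\Delta_2$.* Put $k=\min\{M,\lfloor\frac15\ln(1/\delta)\rfloor\}$, and let every $\beta_i$ be uniform on a set $I$ of $k$ rankings. For $\sigma\in I$, the count $H_\sigma$ is conditionally binomial, with success probability in $[1/(2k),3/4]$. Its variance is at least $n/(8k)$, so its atoms are $\lesssim\sqrt{k/n}$. Since $n/k\ge C_0$, there is an integer $\ell\ge8$, independent of $\xi$, such that $\ell\gtrsim\sqrt{n/k}$ and every atom is at most $1/\ell$.

The binomial law is unimodal. Between two consecutive members of a residue class modulo $\ell$, every atom is therefore at least the smaller of their two atoms. So the class has mass at most $1/\ell$ apart from its largest atom, and at most $2/\ell$ in total.

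For $y\in[0,\ell)^I$, define

$$g(x)=\sum_{\sigma\in I}\mathrm{dist}(x_\sigma-y_\sigma,\ell\mathbb Z).$$

Given $\xi$, each term of $g(H)$ is at most $\ell/16$ with probability at most $(\ell/8+1)(2/\ell)\le1/2$. Hence $\mathbb E[g(H)\mid\xi]\ge k\ell/32$ for all $y$ and $\xi$. Set $d=k\ell/96$.

For fixed $\xi$ and uniform $y$, all terms of $g(F)$ are at most $\ell/96$ with probability $48^{-k}$. By averaging, some fixed $y$ has $\Pr[g(F)\le d]\ge48^{-k}>\delta$. This gives (7) with $d\gtrsim\sqrt{nk}\gtrsim\Delta_1$. For large $C_0$, the integer $k$ is large and $d\ge3\sqrt n$.

*Case 2: $\Delta_2>\Delta_1$.* Now $\Delta_2/\sqrt n$ is as large as we wish, by the choice of $C_0$. Let every $\beta_i$ be uniform on all rankings. Put $v=n/M$ and

$$g(x)=\sum_\sigma\big((1-\varepsilon)v-x_\sigma\big)_+.$$

Then $g(F)=0$ for every $\xi$.

Call $\sigma$ *light* if $\varepsilon n\xi_\sigma\le\sqrt v$. For light $\sigma$, the count $H_\sigma$ is conditionally binomial, with mean at most $(1-\varepsilon)v+\sqrt v$ and variance at least $v/4$. Since $v\ge C_0$, the Berry–Esseen theorem shows that it falls at least $2\sqrt v$ below its mean with probability $\gtrsim1$. Each light ranking thus contributes $\gtrsim\sqrt v$ to $\mathbb E[g(H)\mid\xi]$.

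Write $\xi=E/\|E\|$, with independent standard exponential coordinates $E_\sigma$. By Chebyshev's inequality, $\|E\|\ge M/2$ with probability at least $1-4/M$. On that event, $\sigma$ is light whenever

$$E_\sigma\le\eta:=\tfrac12\min\{1,M\sqrt v/(\varepsilon n)\}.$$

The number of $\sigma$ with $E_\sigma\le\eta$ is binomial, with mean at least $M\eta/2=\Delta_2/(4\sqrt v)$, which is large. By Chebyshev's inequality again, with probability greater than $1/2$ there are at least $\Delta_2/(8\sqrt v)$ light rankings. Then $\mathbb E[g(H)\mid\xi]\gtrsim\Delta_2$. So (7) holds with $d$ a small constant multiple of $\Delta_2$, and $d\ge3\sqrt n$ for large $C_0$. ∎

### Proof for Theorem 5.5

Let $D=\{\sigma_{ab}\}$, $K=m(m-1)$, $\mu=\varepsilon n$ and $X=\mu\xi$. Let $\mathcal G$ be the class of $1$-Lipschitz functions that depend on $x$ only through $Tx$. This class is closed under translation.

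*Sign noise.* Define

$$Lx=\tfrac12\sum_{a<b}(Tx)_{ab}\,(e_{\sigma_{ab}}-e_{\sigma_{ba}}).$$

The rankings $\sigma_{ab}$ and $\sigma_{ba}$ disagree only on the pair $\{a,b\}$, so $TL=T$. Let $g\in\mathcal G$, let $W$ be a sign noise of size $V$ independent of $X$, and put $Z=X+LW/2$. Then

$$g(X+W)-g(X)=g(Z+W/2)-g(Z-W/2).$$

For fixed $z$, the quantity $g(z+W/2)-g(z-W/2)$ is odd in the signs and has bounded differences $4h$. By (F1), its absolute value exceeds $u$ with probability at most $2e^{-u^2/(8V)}$.

Each coordinate of $LW$ is a signed sum with coefficients at most $h$ in absolute value. Hence $\Pr[\|LW\|_\infty>R]\le2Ke^{-R^2/(2V)}$ for $R>0$.

Given $W$, the point $Z$ is uniform on a translate of the simplex that supports $X$. If $\|LW\|_\infty\le R$, this translate lies in $\{z\in\mathbb R^D:\sum_\sigma z_\sigma=\mu,\ z\ge-R/2\}$. The volume of this set is larger by the factor $(1+KR/(2\mu))^{K-1}$. Fubini's theorem now gives

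$$\Pr[\,|g(X+W)-g(X)|>u\,]\le2Ke^{-R^2/(2V)}+2\exp\Big(\frac{K^2R}{2\mu}-\frac{u^2}{8V}\Big).$$

Set $\kappa=K^2\sqrt{\ln K}/\mu$ and $R=u+\sqrt{2V\ln K}$. If $u\ge\max\{\sqrt V,24\kappa V\}$, then $R\le3u\sqrt{\ln K}$, and the right side is at most $4e^{-u^2/(16V)}$. Integrating the tail yields

$$|g(X+W)-g(X)|_p\lesssim\kappa V+\sqrt{pV}.$$

*Votes.* The proof of (6) applies unchanged to sparse smoothing, with the present $K$. Combining it with Lemma B.1 gives, for all $g\in\mathcal G$,

$$|g(H)-g(F)|_p\lesssim K^2\sqrt{\ln K}/\varepsilon+\sqrt{pn}.\tag{8}$$

*Margins.* The polytope $T(\mathcal S_1)$ is symmetric, because reversing a ranking negates its image. It is full-dimensional, because $T(e_{\sigma_{ab}}-e_{\sigma_{ba}})$ is twice the unit vector of the pair $a<b$. Let $N$ be the norm with this unit ball, so that $N(Tx)\le\|x\|$. Define

$$G_a(x)=\inf\{N(y-Tx):f(y)\ne a\}.$$

Each $G_a$ lies in $\mathcal G$, and at most one is nonzero at any point.

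We claim that $\mathrm{MoV}(F,r)\le G_w(F)$ for $w=r(F)$. Suppose $f(y)\ne w$ and put $\lambda=N(y-TF)$. Then $y=TF+\lambda Tq$ for some $q\in\mathcal S_1$. The profile $F'=\frac{n}{n+\lambda}(F+\lambda q)$ lies in $\mathcal S_n$ and satisfies $\frac12\|F'-F\|\le\lambda$. Scale invariance gives $r(F')=f(y)\ne w$, which proves the claim.

Finally, $\frac12\sum_a\theta_aG_a\in\mathcal G$ for every sign vector $\theta$. Repeat the proof of Theorem 5.1, using (8) in place of Theorem 5.3. With probability at least $1-\delta$,

$$\mathbb E[G_w(H)\mid\xi]\ge G_w(F)-\Delta'\ge\mathrm{MoV}(F,r)-\Delta'.$$

Changing one vote changes $G_w(H)$ by at most $2$, and $r(H)\ne w$ implies $G_w(H)=0$. The theorem follows from (F1). ∎
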